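# Asynchronous Broadcast-Based Convex Optimization with Heavy-Tailed Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nedić's asynchronous broadcast algorithm for minimizing a sum of convex functions when each broadcast arrives after an independent random delay, common to all its receivers. The algorithm and its update-count stepsizes are unchanged. So are the standing assumptions: a connected undirected network with i.i.d. link failures, bounded subgradients, zero-mean errors of bounded variance, and a nonempty optimal set. Let $\tau$ be the delay of a typical message. Suppose that the agents share one delay distribution, or that $\tau$ has a finite moment of some order above $1/2$. We prove that all iterates converge almost surely to a common optimal point if
$$\int_1^\infty \frac{dt}{t\,(1+\mathsf E\min\{\tau,t\})}=\infty .$$
This covers all delays of finite mean and some of infinite mean, including Cauchy-type tails. If $\tau$ has a finite moment of some positive order, the condition is also necessary for convergence on every problem. When both sets of hypotheses hold and the constraint set is compact, the same integral determines the worst-case order of the error.

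## I. INTRODUCTION

In distributed convex optimization, the agents of a network minimize a sum of private objectives by exchanging estimates with their neighbors. Nedić [1] proposed a method suited to wireless networks, built on the broadcast gossip scheme of [2]. An agent that hears a broadcast averages it with its own estimate and takes a projected stochastic subgradient step. Its stepsize is the reciprocal of the number of updates it has made. The main theorem of [1], its Proposition 1, states that all agents converge almost surely to one optimal point.

That theorem assumes that each message arrives at the instant it is sent. In this paper we determine how far this assumption can be relaxed for independent random delays. Messages may overtake each other, they carry no timestamps, and the agents know nothing about the delay distributions.

Later work on algorithms of this kind treats random projections [3], general row-stochastic mixing [4] and dependent random networks [5], all without delays. Bounded delays can be handled by adding virtual nodes [6], and exact push-sum methods are known in that setting [7], [8]. Unbounded delays are harder, since even pure averaging can then fail to converge [9, Section 7.1]. Wu, Yuan, Ling, Yin and Sayed [10] state an extension of a primal-dual method to a class of unbounded delays that includes geometric ones. Wu, Liu, Magnússon and Johansson [11] allow total asynchrony for strongly convex objectives, with convergence to a point that is in general not optimal.

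More is known when stale information enters only through a gradient or drift term [12], [13], [14]. The closest result for heavy tails is that of Redder, Ramaswamy and Karl [14]. For Lipschitz drifts satisfying a Borkar–Meyn stability condition, they show that a delay moment of any positive order suffices with stepsizes $1/k$. There the stale quantity is multiplied by a vanishing stepsize. In the broadcast algorithm a stale iterate enters with a fixed weight, and the answer is different. A delay tail of order $1/t$ is tolerated, while a tail of order $(\log t)^{\varepsilon}/t$ is not, for any $\varepsilon>0$.

Our contributions are the following.

1. We extend Proposition 1 of [1] to all delays that pass the integral test above, provided the agents share one delay distribution or a moment of order above $1/2$ is finite (Proposition 1). Zero delay gives the original theorem.
2. We show that the test is necessary whenever some positive moment is finite (Proposition 3 and Corollary 1).
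3. Under both sets of hypotheses, we obtain upper and lower error bounds of the same order for compact constraint sets (Proposition 2 and Corollary 1).

We know of no earlier necessary and sufficient delay condition for a consensus-based subgradient method, and of no proof of exact convergence for such a method when the averaged iterates have delays of infinite mean.

Informally, about $\mathsf E\min\{\tau,t\}$ messages per agent are in transit at time $t$. The subgradient steps must move this stored information along with the agents, which divides their effect by the same factor. The truncated mean plays a similar role in renewal theory [15]. The proofs adapt several known ideas. Our time weights are an analogue of the absolute probability sequences used for consensus in [16]. Lemma 5 is a variant of the Fourier positivity argument for Volterra kernels [17]. The barrier in Proposition 3 is in the spirit of the drift bound of [18].

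Section II describes the model. Section III collects auxiliary lemmas, which are proved in the Appendix. Section IV proves convergence, and Section V gives the error bounds and the converse. Section VI contains examples, and Section VII concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $P_X$ for the projection on $X$, $\mathbf 1_A$ for an indicator, and $x(t-)$ for a left limit. A distribution function $F$ is identified with its measure, and $\bar F=1-F$. The letter $c$ denotes positive constants that may change between occurrences. They depend only on the quantities $\beta,p_{ij},F_j,C,\nu$ introduced below and, where $X$ is assumed compact, on its diameter.

## II. PROBLEM, ALGORITHM AND ASSUMPTIONS

The agents $V=\{1,\dots,m\}$, $m\ge2$, are the nodes of an undirected graph $(V,\mathscr E)$ without self-loops. Agent $i$ holds a function $f_i$, and the problem is
$$\text{minimize } f(x)=\sum_{i=1}^m f_i(x)\quad\text{subject to } x\in X\subseteq\mathbb R^n. \tag{1}$$
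Its optimal value is $f^*$ and its optimal set is $X^*$.

### A. Broadcast Algorithm with Delays

Each agent has a Poisson clock of rate 1 and an iterate $x^i(t)\in X$, $t\ge0$. When the clock of agent $j$ ticks at time $s$, the agent emits a packet containing $x^j(s-)$. After a random delay, the packet is delivered simultaneously to those neighbors whose links to $j$ do not fail.

Number the packets in order of delivery. Packet $k$ has delivery time $Z_k$, sender $I_k$, receiver set $J_k$ and delay $\tau_k$. Its content is $y_k=x^{I_k}((Z_k-\tau_k)-)$. Each $i\in J_k$ performs the update of [1]:
$$
\begin{aligned}
v_k^i&=\beta y_k+(1-\beta)x^i(Z_k-),\qquad g_k^i=\nabla f_i(v_k^i)+\epsilon_k^i,\\
x^i(Z_k)&=P_X\big[v_k^i-\alpha_i(Z_k)\,g_k^i\big].
\end{aligned}\tag{2}
$$
Iterates do not change otherwise. Here $\beta\in(0,1)$, $\nabla f_i$ denotes a subgradient, and $\epsilon_k^i$ is an error. The stepsize is $\alpha_i(t)=1/(1+\Gamma_i(t-))$, where $\Gamma_i(t)$ counts the updates of agent $i$ up to time $t$.

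### B. Assumptions

**Assumption 1.** The graph is connected. Each packet of agent $j$ reaches neighbor $i$ with probability $p_{ij}=p_{ji}>0$, and its delay has distribution $F_j$ on $[0,\infty)$. The clocks, link failures and delays are mutually independent, and independent of the initial points.

**Assumption 2.** The set $X$ is closed and convex, each $f_i$ is convex on an open set containing $X$, and $X^*\neq\emptyset$.

**Assumption 3.** All subgradients of the $f_i$ at points of $X$ have norm at most $C$.

The errors may depend on the past but cannot anticipate undelivered packets. Formally, let $U_1,U_2,\dots$ be i.i.d. seeds, independent of the variables in Assumption 1. Let $\mathcal G_k$ be generated by the initial points, the data $(Z_l,I_l,J_l,\tau_l)_{l\le k}$ and $U_1,\dots,U_{k-1}$. The subgradients in (2) are $\mathcal G_k$-measurable.

**Assumption 4.** The error $\epsilon_k^i$ is determined by $\mathcal G_k$ and $U_k$, and satisfies $\mathsf E[\epsilon_k^i\mid\mathcal G_k]=0$ and $\mathsf E[\|\epsilon_k^i\|^2\mid\mathcal G_k]\le\nu^2$.

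Put $p_{ij}=0$ for non-neighbors and $d_i=\sum_jp_{ij}$. A typical delay $\tau$ has distribution $F=\sum_jd_jF_j/\sum_jd_j$, so that $F_j\le cF$ as measures. Define
$$M(t)=1+\mathsf E\min\{\tau,t\}=1+\int_0^t\bar F(s)\,ds,\qquad \sigma(T)=\int_1^T\frac{dt}{tM(t)}. \tag{3}$$

**Assumption 5.** Either (i) $F_1=\dots=F_m$, in which case we put $q=1$; or (ii) $\mathsf E\tau^q<\infty$ for some fixed $q\in(1/2,1]$.

## III. PRELIMINARIES

Assumptions 1–4 are in force from now on.

### A. Alternative Representation of the Algorithm

We observe the system through its deliveries. Let $\mathcal F_t$ be generated by the initial points and by the deliveries up to time $t$ with their seeds. By the marking and mapping theorems [19], the deliveries form a marked Poisson process. Those from agent $j$ have intensity $\mathbf 1_{\{\tau\le t\}}F_j(d\tau)\,dt$. In particular, the emission times $s\le t$ of the packets of agent $j$ still in transit at time $t$ form a Poisson process of intensity $\bar F_j(t-s)\,ds$, independent of $\mathcal F_t$.

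For an expression $\phi=\phi(t,j,\tau)$, write
$$\langle\phi\rangle_{i,t}=\sum_jp_{ij}\int_{[0,t]}\phi(t,j,\tau)\,F_j(d\tau),\qquad r_i(t)=\langle1\rangle_{i,t}.$$
If $\phi$ is predictable, and nonnegative or integrable, the compensation formula [20] gives
$$\mathsf E\sum_{k:\,i\in J_k}\phi(Z_k,I_k,\tau_k)=\mathsf E\int_0^\infty\langle\phi\rangle_{i,t}\,dt. \tag{4}$$
We omit left limits inside time integrals.

Fix an integer $b\ge1$ with $F_j(b)\ge1/2$ for all $j$, and let $a(t)=F(t)/\int_0^tF(s)\,ds$. The first lemma says that all agents accumulate stepsize at nearly the rate $a(t)$.

**Lemma 1.** We have $\mathsf E\,\alpha_i(t)^2\le c(1+t)^{-2}$ for $t\ge0$, and $1/t\le a(t)\le4/t$ for $t\ge2b$. Under Assumption 5, also $\mathsf E|r_i(t)\alpha_i(t)-a(t)|\le ct^{-3/2}$ for $t\ge2b$.

### B. Properties of the Delay Distribution

Call a nonincreasing function $w:[T,\infty)\to[0,1]$ *admissible* if
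$$\int w(t+\tau)\,F(d\tau)\le F(t)\,w(t)\qquad\text{for all }t\ge T.$$
For example, $w=\mathbf 1_{[T,2T]}$ is admissible, because $F(2T-t)\le F(t)$ for $t\ge T$.

**Lemma 2.** There are $t_0\ge2b$ and an admissible $w$ on $[t_0,\infty)$ with $w(t)\ge1/(cM(t))$.

The next lemma finds many time scales on which $M$ is nearly constant. Let $s_k=2^{k/2}$ and $M_k=M(s_k)$ for $k\in\mathbb Z$.

**Lemma 3.** If $\sigma(\infty)=\infty$, there is a set $\mathcal N$ of positive integers with $\sum_{k\in\mathcal N}1/M_k=\infty$, and there are numbers $L_k\in[\sqrt{s_kM_k},s_k]$ for $k\in\mathcal N$, such that
$$\Delta_k:=M_k-M(L_k)\le\sqrt{M_k},\qquad \frac{M_k^3L_k}{s_k}+\frac{\Delta_k}{M_k}\to0\quad\text{along }\mathcal N.$$

### C. Two Inequalities

Let $B$ be the closed ball with center $x^*\in X^*$ and radius $R\ge0$. Put
$$Q(x)=x-P_B[x]=\theta(x)(x-x^*),\qquad h_i(x)=\theta(x)\big(f_i(x)-f_i(x^*)\big).$$
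Here $\theta(x)=(1-R/\|x-x^*\|)_+$ if $R>0$, and $\theta\equiv1$ if $R=0$. The map $Q$ is nonexpansive and $\|Q(x)\|=\operatorname{dist}(x,B)$. The function $h=\sum_ih_i$ is nonnegative on $X$.

**Lemma 4.** Let $x,y\in X$ and $v=\beta y+(1-\beta)x$, and define
$$\delta(y,x)=\beta\|Q(y)-Q(v)\|^2+(1-\beta)\|Q(x)-Q(v)\|^2.$$

(a) $\|Q(v)\|^2\le\beta\|Q(y)\|^2+(1-\beta)\|Q(x)\|^2-\delta(y,x)$.

(b) $Q(x)^T\nabla f_i(x)\ge h_i(x)$, $\;|h_i(x)|\le C\|Q(x)\|$, and $|h_i(x)-h_i(y)|\le3C\|Q(x)-Q(y)\|$.

For an $\mathbb R^n$-valued process $g$ on $\mathbb R$, let $\|g\|_*^2=\int\mathsf E\|g(t)\|^2dt$ and $\partial_\ell g(t)=g(t)-g(t-\ell)$.

**Lemma 5.** Let $\mu$ be a finite measure on $[0,L]$ and $K=\int\mathbf 1_{[0,\tau)}\,\mu(d\tau)$. If $\|g\|_*<\infty$, then
$$\|g\|_*\le\|g+K*g\|_*+\int\tau\,\|\partial_\tau g\|_*\,\mu(d\tau).$$

## IV. CONVERGENCE RESULTS

Assumption 5 holds throughout this section. When the mean delay is infinite, the weight of the current iterates in the Lyapunov inequality can tend to zero, so the supermartingale argument of [1] no longer controls them. We show instead that the iterates and all packets in transit repeatedly gather in a small ball around an optimal point, and that they eventually cannot leave a slightly larger ball.

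We start with a basic relation. With $Q$ and $\delta$ as in Lemma 4, define
$$u_i(t)=\|Q(x^i(t))\|^2,\qquad \omega(t)=\max_{i,j}\|Q(x^i(t))-Q(x^j(t))\|,$$
$$D(t)=\sum_i\big\langle\delta(x^j(t-\tau),x^i(t))\big\rangle_{i,t}.$$

**Lemma 6.** Let $T'>T\ge t_0$ and $\eta>0$, and let the radius $R$ be $\mathcal F_T$-measurable. On $[0,T]$, let the $x^i$ be any $\mathcal F_T$-measurable, right-continuous, piecewise constant paths in $X$ with $u_i\le\eta^2$. Let them follow (2) after time $T$. Put
$$S=\min\big\{T',\ \inf\{t\ge T:\max_iu_i(t)>\eta^2\}\big\}.$$

(a) For every nonincreasing $\kappa:[T,\infty)\to[0,1]$,
$$\mathsf E\int_T^S\kappa\,\omega\,dt\le c\Big(\eta\kappa(T)+\mathsf E\int_T^S\kappa\sqrt D\,dt+\int_T^{T'}\frac{\kappa(t)}t\,dt\Big).$$

(b) For every admissible $w$ on $[T,\infty)$ and every agent $i_0$,
$$
\begin{aligned}
&\mathsf E\Big[w(S)\sum_iu_i(S)+\int_T^Sw(t)\Big(\frac{D(t)}2+\frac{2h(x^{i_0}(t))}t\Big)dt\Big]\\
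&\qquad\le\mathsf E\sum_i\Big(u_i(T)+d_i\int_0^Tu_i\,dt\Big)+c(1+\eta)^2T^{1/2-q}.
\end{aligned}
$$

*Proof.* The event $\{T<Z_k\le S\}$ belongs to $\mathcal G_k$. Before time $S$ we have $u_i\le\eta^2$, so all terms below are integrable.

(a) Let $\zeta_k=\sum_{i\in J_k}\|Q(x^i(Z_k))-Q(x^i(Z_k-))\|$. For $t\ge T+b$, an edge $\{i,j\}$ and $\tau\le b$,
$$\|Q(x^i(t))-Q(x^j(t))\|\le c\sqrt{\delta(x^j(t-\tau),x^i(t))}+\sum_{t-b<Z_k\le t}\zeta_k.$$
Integrate over $\tau\in[0,b]$ against $F_j$. Since the graph is connected, we obtain
$$\omega(t)\le c\sqrt{D(t)}+c\sum_{t-b<Z_k\le t}\zeta_k.$$
Using $\omega\le2\eta$ on the initial interval and the monotonicity of $\kappa$, we get
$$\int_T^S\kappa\omega\,dt\le2\eta b\kappa(T)+c\int_T^S\kappa\sqrt D\,dt+cb\sum_{T<Z_k\le S}\kappa(Z_k)\zeta_k.$$
The $i$-th term of $\zeta_k$ is at most $c\sqrt{\delta(y_k,x^i(Z_k-))}+\alpha_i(Z_k)\|g_k^i\|$. Part (a) now follows from (4) and Lemma 1.

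(b) Projecting on $X$ does not increase the distance to $x^*$, hence it does not increase the distance to $B$. Thus $u_i(Z_k)\le\|Q(v_k^i)-\alpha_i(Z_k)g_k^i\|^2$ for $i\in J_k$. On $\{T<Z_k\le S,\ i\in J_k\}$, Lemma 4 gives
$$
\begin{aligned}
\mathsf E[u_i(Z_k)-u_i(Z_k-)\mid\mathcal G_k]\le{}&\beta\big(\|Q(y_k)\|^2-u_i(Z_k-)\big)-\delta(y_k,x^i(Z_k-))\\
&-2\alpha_i(Z_k)h_i(v_k^i)+(C+\nu)^2\alpha_i(Z_k)^2.
\end{aligned}
$$
Since $w\le1$ is nonincreasing and $u_i\ge0$, summation by parts gives
$$w(S)u_i(S)\le u_i(T)+\sum_{T<Z_k\le S}w(Z_k)\big(u_i(Z_k)-u_i(Z_k-)\big).$$
By (4) and Lemma 1,
$$\mathsf E\Big[w(S)\sum_iu_i(S)+\int_T^SwD\,dt\Big]\le\mathsf E\Big[\sum_iu_i(T)+\beta A_1-2A_2\Big]+\frac cT, \tag{5}$$
where, with $v=\beta x^j(t-\tau)+(1-\beta)x^i(t)$,
$$A_1=\int_T^Sw\sum_i\langle u_j(t-\tau)-u_i(t)\rangle_{i,t}\,dt,\qquad A_2=\int_T^Sw\sum_i\alpha_i(t)\langle h_i(v)\rangle_{i,t}\,dt.$$

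In the delayed term of $A_1$, substitute $s=t-\tau$ and use $\sum_ip_{ij}=d_j$. This yields
$$A_1\le\sum_id_i\int_0^Tu_i\,dt+\int_T^S\sum_ie_iu_i\,dt,\qquad e_i(t)=d_i\!\int w(t+\tau)F_i(d\tau)-r_i(t)w(t).$$
We have $\sum_ir_i(t)=F(t)\sum_id_i$, so admissibility gives $\sum_ie_i\le0$. Under Assumption 5(i), each $e_i\le0$. Under Assumption 5(ii), $e_i\le(d_i-r_i)w\le cwt^{-q}$ by Markov's inequality. In both cases,
$$\sum_ie_iu_i\le\sum_ie_i\big(u_i-\min_ju_j\big)\le c\,\eta\,w\,t^{-q}\omega. \tag{6}$$

For $A_2$, put $\bar h_i=\langle h_i(v)\rangle_{i,t}/r_i(t)$, and note that $r_i(t)\ge d_i/2$. Lemma 4(b) gives $|\bar h_i|\le C\eta$ and $|\bar h_i-h_i(x^{i_0}(t))|\le c(\sqrt D+\omega)$. Since $h\ge0$ and $1/t\le a\le4/t$,
$$\sum_ir_i\alpha_i\bar h_i\ge\frac{h(x^{i_0}(t))}t-\frac ct\big(\sqrt D+\omega\big)-C\eta\sum_i|r_i\alpha_i-a|. \tag{7}$$
By Lemma 1, the last term has expected integral at most $c\eta T^{-1/2}$.

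The remaining error terms from (6) and (7) total at most $c(1+\eta)\mathsf E\int_T^Swt^{-q}(\sqrt D+\omega)\,dt$. By part (a) with $\kappa=wt^{-q}$ and Young's inequality, this is at most
$$\tfrac12\mathsf E\int_T^SwD\,dt+c(1+\eta)^2\big(T^{-q}+T^{1-2q}\big).$$
Substitute these bounds in (5). Each power of $T$ that occurs is at most $T^{1/2-q}$. ∎

Let $\mathcal L(t)$ be the finite set consisting of the iterates $x^i(t)$ and the contents of all packets in transit at time $t$. For $x^*\in X^*$, let $\rho(t)=\max_{x\in\mathcal L(t)}\|x-x^*\|$.

Below we twice compare the algorithm with an auxiliary run that has the same deliveries, stepsizes and errors. Such a run reuses the original subgradient when it queries the same point, and uses the subgradient of least norm otherwise.

**Lemma 7.** For $T\ge t_0$, $0<\eta\le1$ and any $\mathcal F_T$-measurable $R\ge0$,
$$\mathsf P\Big(\rho(T)\le R,\ \sup_{T\le t\le2T}\rho(t)>R+\eta\Big)\le c\,\eta^{-2}T^{1/2-q}.$$

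*Proof.* Form an auxiliary run by replacing $x^i(s)$ with $P_B[x^i(s)]$ for $s\le T$ and following (2) afterwards. The new points lie in $X$, because $X$ is convex and contains $x^*$. On $\{\rho(T)\le R\}$ the replacement changes no element of $\mathcal L(T)$, so the two runs agree from time $T$ on.

Apply Lemma 6(b) to the auxiliary run with $T'=2T$ and $w=\mathbf 1_{[T,2T]}$. Since $u_i=0$ on $[0,T]$, we get $\mathsf E\sum_iu_i(S)\le cT^{1/2-q}$. For $t\ge T$, each element of $\mathcal L(t)$ either belongs to $\mathcal L(T)$ or is an iterate from $[T,t]$. Hence $\sum_iu_i(S)>\eta^2$ on the event in the statement, and Markov's inequality finishes the proof. ∎

Now suppose that $X$ is compact, and take $R=0$. Then $h=f-f^*$, $\omega=\max_{i,j}\|x^i-x^j\|$, and
$$D(t)=\beta(1-\beta)\sum_i\big\langle\|x^j(t-\tau)-x^i(t)\|^2\big\rangle_{i,t}.$$
Apply Lemma 6(b) with $T=t_0$, with $\eta=1+\operatorname{diam}X$ (so that $S=T'$), and with the weight of Lemma 2. Letting $T'\to\infty$ gives, for every $i$,
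$$\int_0^\infty\frac{\mathsf ED(t)}{M(t)}\,dt+\int_1^\infty\frac{\mathsf Ef(x^i(t))-f^*}{tM(t)}\,dt\le c. \tag{8}$$
Consequently, for $T\ge1$,
$$\int_0^T\mathsf ED\,dt\le cM(T),\qquad \int_0^T\mathsf E\,\omega^2\,dt\le c\sqrt{TM(T)}. \tag{9}$$
The second bound uses $\omega^2\le c\omega$, Lemma 6(a) with $\kappa\equiv1$, and the Cauchy–Schwarz inequality.

These estimates compare a packet with its receivers at the moment of delivery. The next lemma compares it with the agents while it is still in transit. Let
$$\bar x(t)=\frac1m\sum_ix^i(t),\qquad W(t)=\mathsf E\max_{x\in\mathcal L(t)}\|x-\bar x(t)\|^2.$$

**Lemma 8.** Let $X$ be compact, $T\ge1$ and $M=M(T)$. Suppose that $\sqrt{TM}\le L\le T$ and $\Delta:=M-M(L)\le\sqrt M$. Then
$$\frac1T\int_0^TW(t)\,dt\le c\Big(\frac{M^3L}T+\frac\Delta M\Big).$$

*Proof.* Translate so that $0\in X$, and set $x^j$, $\bar x$ and $\omega$ to zero outside $[0,T]$. By (9),
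$$\|x^j-\bar x\|_*\le\|\omega\|_*\le c\sqrt L. \tag{10}$$

*Step 1: an equation for the average.* For $t\in[0,T]$, define $\xi$ by
$$\bar x(t)=\xi(t)+\frac\beta m\int_0^t\sum_i\langle x^j(s-\tau)-x^i(s)\rangle_{i,s}\,ds. \tag{11}$$
An increment $\xi(t)-\xi(s)$ has two parts. The first is the compensated sum of the jumps $\frac\beta m\sum_{i\in J_k}(y_k-x^i(Z_k-))$. By the martingale isometry, its second moment is at most $c\int_s^t\mathsf ED$.

The second part is the sum of the displacements $\frac1m(x^i(Z_k)-v_k^i)$. Its norm is at most the sum of $\alpha_i(Z_k)\|g_k^i\|$ over the updates in $(s,t]$. Center $\|g_k^i\|$ given $\mathcal G_k$, bound its conditional mean by $C+\nu$, and compensate the sum of the stepsizes. This bounds the norm by $(C+\nu)\sum_i\int_s^tr_i\alpha_i$ plus martingale increments of second moment at most $c\int_s^t(1+u)^{-2}du$. Lemma 1 and Minkowski's inequality now give
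$$\mathsf E\|\xi(t)-\xi(s)\|^2\le c\log^2\frac{1+t}{1+s}+c\int_s^t\big(\mathsf ED(u)+(1+u)^{-2}\big)\,du. \tag{12}$$

*Step 2: short lags.* We claim that
$$\|\partial_\ell\bar x\|_*\le cM\sqrt L\qquad\text{for }0\le\ell\le L. \tag{13}$$
Put
$$K_j=\frac{\beta d_j}m\int_{[0,L]}\mathbf 1_{[0,\tau)}\,F_j(d\tau),\qquad K=\sum_jK_j,\qquad z_L=\bar x+\sum_jK_j*x^j.$$
Each $K_j$ has integral at most $cM$. By (11), the process $z_L-\xi$ is absolutely continuous on $[L,T]$, with derivative
$$\frac\beta m\sum_{i,j}p_{ij}\Big[F_j(L)\big(x^j(t)-x^i(t)\big)+\int_{(L,t]}\big(x^j(t-\tau)-x^i(t)\big)F_j(d\tau)\Big].$$
Because $\sum_{i,j}p_{ij}(x^j-x^i)=0$, we may replace $F_j(L)$ by $-\bar F_j(L)$. The derivative therefore has norm at most $c\bar F(L)\omega+c\sqrt{\bar F(L)D}$. By (9), (10) and $\bar F(L)\le M/L$, its $\|\cdot\|_*$-norm on $[L,T]$ is at most $cM/\sqrt L$. Hence $\partial_\ell(z_L-\xi)$ has norm at most $cM\sqrt L$ on $[2L,T]$.

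By (9), (12) and $\int_0^\infty\log^2(1+\ell/s)\,ds=c\ell$, the process $\partial_\ell\xi$ has norm at most $c\sqrt{LM}$ on $[2L,T]$. Outside this interval, $\partial_\ell z_L$ is bounded by $cM$ and supported on a set of length at most $4L$. Thus $\|\partial_\ell z_L\|_*\le cM\sqrt L$.

By (10), we also have $\|z_L-\bar x-K*\bar x\|_*\le cM\sqrt L$. So $g=\partial_\ell\bar x$ satisfies $\|g+K*g\|_*\le cM\sqrt L$.

Next, for $\tau\le L$ and any edge $\{i,j\}$, estimate (10) and the boundedness of $X$ give
$$\tfrac12\|\partial_\tau g\|_*\le\|\partial_\tau\bar x\|_*\le c\sqrt L+\Big(\int_\tau^T\mathsf E\|x^j(t-\tau)-x^i(t)\|^2dt\Big)^{1/2}.$$
We have $\int_{[0,L]}\tau F_j(d\tau)\le cM$ and $\int_{[0,L]}\tau^2F_j(d\tau)\le cLM$. The Cauchy–Schwarz inequality and (9) then yield
$$\int_{[0,L]}\tau\|\partial_\tau g\|_*F_j(d\tau)\le cM\sqrt L.$$
Lemma 5 proves (13).

*Step 3: long lags.* For $t\in[0,T]$, define
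$$z(t)=\bar x(t)+\sum_j\frac{\beta d_j}m\int_0^t\bar F_j(\ell)\,x^j(t-\ell)\,d\ell,\qquad \hat M=1+\sum_j\frac{\beta d_j}m\int_0^T\bar F_j(\ell)\,d\ell.$$
Then $\hat M\ge M/c$, and $z(T)/\hat M\in X$ by convexity. By (11), the derivative of $z-\xi$ is $\frac\beta m\sum_i(d_i-r_i(t))x^i(t)$, whose norm is at most $c\bar F(t)$. Together with (9) and (12), this gives
$$\int_L^T\mathsf E\|z(t)-z(T)\|^2dt\le c\int_L^T\Big(\Delta^2+M+\log^2\frac Tt\Big)dt\le cTM.$$
For $t\in[L,T]$ we also have
$$\|z(t)-\hat M\bar x(t)\|\le c\Delta+c\sum_j\int_0^L\bar F_j(\ell)\,\|x^j(t-\ell)-\bar x(t)\|\,d\ell.$$
By (10) and (13), the right side has $\|\cdot\|_*$-norm at most $c(\sqrt{TM}+M^2\sqrt L)$ on $[L,T]$. Divide by $\hat M$ and add the contribution of $[0,L]$, which is at most $cL$. We obtain
$$\int_0^T\mathsf E\|\bar x(t)-z(T)/\hat M\|^2dt\le c\,(T/M+M^2L).$$
By the triangle inequality, for every $\ell\in[0,T]$,
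$$\int_\ell^T\mathsf E\|\partial_\ell\bar x(t)\|^2dt\le c\,(T/M+M^2L). \tag{14}$$

*Step 4: packets in transit.* Bound the maximum over packets by their sum. The independence noted in Section III-A gives
$$W(t)\le\mathsf E\,\omega(t)^2+\sum_j\int_0^t\bar F_j(\ell)\,\mathsf E\|x^j(t-\ell)-\bar x(t)\|^2d\ell.$$
Integrate over $[0,T]$ and replace $x^j$ by $\bar x$ using (10). Apply (13) for $\ell\le L$ and (14) for $\ell>L$. The result is
$$\int_0^TW\,dt\le c\big(ML+M^3L+\Delta(T/M+M^2L)\big),$$
which proves the lemma. ∎

We can now prove the main result. The set $X$ need not be bounded.

**Proposition 1.** Let Assumptions 1–5 hold, and suppose that
$$\sigma(\infty)=\int_1^\infty\frac{dt}{t\,(1+\mathsf E\min\{\tau,t\})}=\infty. \tag{15}$$
Then, with probability 1, all iterates $x^i(t)$ generated by (2) converge as $t\to\infty$ to one random point of $X^*$.

*Proof.* *Reduction to compact $X$.* Fix $x^*\in X^*$ and let $R_k=\max_i\sup_{s\le2^k}\|x^i(s)-x^*\|$. Since $\rho(2^k)\le R_k$, Lemma 7 gives, for large $k$,
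$$\mathsf P(R_{k+1}>R_k+k^{-2})\le ck^42^{k(1/2-q)}.$$
By the Borel–Cantelli lemma, the iterates are almost surely bounded.

Let $X_N=\{x\in X:\|x-x^*\|\le N\}$. Consider the auxiliary run with constraint set $X_N$, started from the points $P_{X_N}[x^i(0)]$. It agrees with the original run on the event that the latter stays in $X_N$, because $P_X[z]\in X_N$ implies $P_{X_N}[z]=P_X[z]$. Its optimal set is $X^*\cap X_N$. The probability of this event tends to 1 as $N\to\infty$, so we may assume that $X$ is compact.

*Approach to an optimal point.* Let $\varphi(t)=\mathsf Ef(\bar x(t))-f^*$, and let $\varphi_k$ be its average over $(s_{k-1},s_k]$. By (8) and convexity, $\sum_{k\ge1}\varphi_k/M_k<\infty$. Hence $\liminf\varphi_k=0$ along the set $\mathcal N$ of Lemma 3. By Lemma 8, the average of $W$ over $(s_{k-1},s_k]$ tends to zero along $\mathcal N$.

We can therefore choose an infinite set $\mathcal N'\subseteq\mathcal N$ and deterministic times $T_k\in(s_{k-1},s_k]$ such that
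$$\sum_{k\in\mathcal N'}\big(\varphi(T_k)+W(T_k)\big)<\infty.$$
Put $T_k=s_k$ for the other $k$, so that $T_k<T_{k+1}\le2T_k$ for all $k$. Almost surely, $f(\bar x(T_k))\to f^*$ and $\operatorname{diam}\mathcal L(T_k)\to0$ along $\mathcal N'$. By compactness, almost every outcome has a point $x_\infty\in X^*$ with
$$\liminf_{k\to\infty}\ \max_{x\in\mathcal L(T_k)}\|x-x_\infty\|=0. \tag{16}$$

*Confinement.* Take $x^*$ in a fixed countable dense subset of $X^*$, and a rational $\varepsilon\in(0,1)$. Put $\varepsilon_k=\varepsilon(2-1/k)$. Apply Lemma 7 with $T=T_k$, $R=\varepsilon_k$ and $\eta=\varepsilon_{k+1}-\varepsilon_k$. The resulting probabilities are summable. So almost surely, for each such pair $(x^*,\varepsilon)$ and all sufficiently large $k$,
$$\rho(T_k)\le\varepsilon_k\quad\Longrightarrow\quad\sup_{T_k\le t\le T_{k+1}}\rho(t)\le\varepsilon_{k+1}.$$

Fix an outcome for which this and (16) hold. Given $\varepsilon$, choose $x^*$ within $\varepsilon/2$ of $x_\infty$. By (16), $\rho(T_k)\le\varepsilon\le\varepsilon_k$ for arbitrarily large $k$. By induction, $\rho(t)\le2\varepsilon$ for all large $t$. Thus $\limsup_t\|x^i(t)-x_\infty\|\le3\varepsilon$ for every $i$, and $\varepsilon$ is arbitrary. ∎

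## V. ERROR BOUNDS

The function $\sigma$ also governs the speed of the algorithm.

**Proposition 2.** Let Assumptions 1–5 hold and let $X$ be compact. Then, for all $T\ge2$ and $i\in V$,
$$\inf_{1\le t\le T}\mathsf Ef(x^i(t))-f^*\le\frac c{\sigma(T)}.$$
The same bound holds for the expected error of the average $\sigma(T)^{-1}\int_1^Tx^i(t)\,\frac{dt}{tM(t)}$.

*Proof.* Divide (8) by $\sigma(T)$, and use convexity for the second claim. ∎

For the converse, we bound the distance that the iterates can travel. Define
$$\tilde M(t)=1+\mathsf E\big[\tau\mathbf 1_{\{\tau\le t\}}\big],\qquad\tilde\sigma(T)=\int_1^T\frac{dt}{t\tilde M(t)}\ \ge\ \sigma(T).$$

**Proposition 3.** Let Assumptions 1–4 hold, and let all agents start at a deterministic point $x_0$. There is a constant $c_0$, depending only on $\beta$, the $p_{ij}$ and the $F_j$, such that for all $T\ge2$,
$$\max_i\sup_{t\le T}\mathsf E\|x^i(t)-x_0\|\le c_0(C+\nu)\,\tilde\sigma(T).$$
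If $\mathsf E\tau^p<\infty$ for some $p>0$, then $\tilde\sigma(T)\le c\,\sigma(T)$.

*Proof.* In this proof no constant depends on $C$, $\nu$ or $X$, and we may assume $C+\nu>0$. Let
$$\mu_i(t)=\frac{\mathsf E\|x^i(t)-x_0\|}{C+\nu},\qquad\mu^*(t)=\max_i\sup_{s\le t}\mu_i(s).$$
No iterate is farther from $x_0$ than the total length of all subgradient steps taken so far. Hence $\mu^*(t)\le c\log(1+t)$. By (2), (4) and Lemma 1, each $\mu_i$ is locally Lipschitz, and almost everywhere
$$\mu_i'(t)+\beta\langle\mu_i(t)-\mu_j(t-\tau)\rangle_{i,t}\le\frac{c_1}{1+t}. \tag{17}$$

Fix $T$. Since $F$ is a mixture of the $F_j$, some agent $j^*$ has $\int_{[0,T]}\tau F_{j^*}(d\tau)\ge\tilde M(T)-1$. Let $i^*$ be a neighbor of $j^*$. Let $\chi_i$ be the mean time to reach $i^*$ from $i$ for the continuous-time walk with jump rates $p_{ij}$. Then $0\le\chi_i\le c$, and $\sum_jp_{ij}(\chi_i-\chi_j)=1$ for $i\ne i^*$.

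Since $F_j(t)\to1$, there is $t_1\ge2$, independent of $i^*$, such that $\langle\chi_i-\chi_j\rangle_{i,t}\ge1/2$ for $t\ge t_1$ and $i\neq i^*$. Suppose that $T\ge t_1$, and define on $[0,2T]$
$$\phi_i(t)=\mu^*(T)+\frac{c_2\,t}{T\tilde M(T)}+\frac{2c_1\chi_i}{\beta T}.$$
For $t\in[T,2T]$,
$$\phi_i'(t)+\beta\langle\phi_i(t)-\phi_j(t-\tau)\rangle_{i,t}=\frac{c_2(1+\beta\langle\tau\rangle_{i,t})}{T\tilde M(T)}+\frac{2c_1}T\langle\chi_i-\chi_j\rangle_{i,t}\ \ge\ \frac{c_1}T.$$
For $i\ne i^*$ the inequality comes from the second term. For $i=i^*$ it holds once $c_2$ is a large enough constant, because $1+\beta\langle\tau\rangle_{i^*,t}\ge\beta p_{i^*j^*}\tilde M(T)$.

Let $\psi_i=\mu_i-\phi_i$ and $\Psi(t)=\max_i\sup_{s\le t}\psi_i(s)_+$, so that $\Psi(T)=0$. By (17), $\psi_i'+\beta r_i\psi_i\le\beta r_i\Psi$ almost everywhere on $[T,2T]$. Hence $\Psi(t)\le c\int_T^t\Psi$, and Grönwall's inequality gives $\Psi(2T)=0$. Using $\tilde M(T)\le2T$, we conclude that
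$$\mu^*(2T)\le\mu^*(T)+\frac c{\tilde M(T)}\le\mu^*(T)+c\int_{T/2}^T\frac{dt}{t\tilde M(t)}.$$
Summing over $T=t_1,2t_1,4t_1,\dots$ proves the first claim.

For the second claim, $\min\{\tau,t^p\}\le\tau\mathbf 1_{\{\tau\le t\}}+\tau^p$ gives $M(t^p)\le c\tilde M(t)$. We may take $p\le1$. The substitution $s=t^p$ then yields $\tilde\sigma(T)\le c\,\sigma(T^p)\le c\,\sigma(T)$. ∎

**Corollary 1.** Let Assumption 1 hold, and let $\mathsf E\tau^p<\infty$ for some $p>0$. Consider $X=[0,1]$ and $f_i(x)=-\gamma x$, with zero errors and $x^i(0)=0$.

(a) If (15) fails, there is $\gamma>0$ for which each agent fails to converge to the optimum with probability at least $1/2$.

(b) For every $T\ge2$ there is $\gamma\in(0,1]$ such that $\mathsf Ef(x^i(t))-f^*\ge1/(c\,\sigma(T))$ for all $t\le T$ and $i\in V$, where $c$ does not depend on $T$ or $\gamma$.

Hence, if Assumption 5 also holds, **the algorithm converges almost surely to an optimal point on every problem satisfying Assumptions 2–4 if and only if (15) holds**, and the order of the bound in Proposition 2 cannot be improved.

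*Proof.* Take $\gamma=\min\{1,1/(2c_0\tilde\sigma(T))\}$, with $T=\infty$ in part (a). Proposition 3 with $C=\gamma$ and $\nu=0$ gives $\mathsf Ex^i(t)\le1/2$ up to time $T$. The only optimal point is 1, so Fatou's lemma proves (a). Part (b) follows from $\mathsf Ef(x^i(t))-f^*\ge m\gamma/2$ and $\tilde\sigma\le c\sigma$. ∎

## VI. EXAMPLES

The table evaluates the test for several delay tails. In the first four rows, Assumption 5(ii) holds automatically. In every row some positive moment is finite.

| Delay tail $\bar F(t)$ | Mean delay | Order of $\sigma(T)$ | Convergence on every problem |
|---|---|---|---|
| any integrable tail | finite | $\log T$ | yes |
| $\asymp t^{-1}(\log t)^{-\varepsilon}$, $0<\varepsilon<1$ | infinite | $(\log T)^{\varepsilon}$ | yes |
| $\asymp t^{-1}$ | infinite | $\log\log T$ | yes |
| $\asymp t^{-1}\log\log t$ | infinite | $\log\log\log T$ | yes |
| $\asymp t^{-1}(\log t)^{\varepsilon}$, $\varepsilon>0$ | infinite | $1$ | no |
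| $\asymp t^{-\varepsilon}$, $0<\varepsilon<1$ | infinite | $1$ | no |

The third and fifth rows have the same finite power moments, so no condition on such moments can characterize convergence. Also, $\bar F\asymp\max_j\bar F_j$, so a single slow agent can stall the whole network. Within the scope of Proposition 1, unequal delays do not bias the limit.

## VII. CONCLUSIONS

The broadcast algorithm of [1] tolerates unbounded, out-of-order delivery without modification. Condition (15) characterizes its almost sure convergence in two cases: when the delays have a finite moment of order above $1/2$, and when they have a common distribution with a finite moment of some positive order.

Two classes of very irregular distributions remain undecided. The first consists of those with $\sigma(\infty)<\infty=\tilde\sigma(\infty)$, which have no finite positive moment. The second consists of unequal distributions that satisfy (15) but not Assumption 5(ii). We have also not treated broadcasts that reach different receivers at different times.

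## APPENDIX

*Proof of Lemma 1.* The variable $\Gamma=\Gamma_i(t-)$ is Poisson with mean $H=\int_0^tr_i$, and $H\ge d_it/4$ for $t\ge2b$. We have
$$\mathsf E(\Gamma+1)^{-2}\le2\,\mathsf E[(\Gamma+1)(\Gamma+2)]^{-1}\le2/H^2.$$
Together with $\alpha_i\le1$, this proves the first bound. The bounds on $a$ follow from $t/4\le\int_0^tF\le tF(t)$. By the Cauchy–Schwarz inequality,
$$\mathsf E\Big|\frac1{\Gamma+1}-\frac1H\Big|=\frac1H\,\mathsf E\frac{|\Gamma+1-H|}{\Gamma+1}\le\frac{\sqrt{2(H+1)}}{H^2}\le ct^{-3/2}.$$
Under Assumption 5(i), $r_i/H=a$. Under Assumption 5(ii), $\bar F_j(t)\le ct^{-1/2}$, so both $r_i/H$ and $a$ equal $1/t+O(t^{-3/2})$. ∎

*Proof of Lemma 2.* If $\tau<1$ almost surely, take $w\equiv1$. Otherwise let $\pi_r=\mathsf P(\lfloor\tau\rfloor=r)$ and $P_k=\sum_{1\le r<k}\pi_r$, and choose an integer $t_0\ge2b$ with $P_{t_0}>0$. We construct a nonincreasing solution of
$$P_kw_k=\sum_{r\ge1}\pi_rw_{k+r},\qquad k\ge t_0. \tag{18}$$
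For $N>t_0$, set $w_k=1$ for $k\ge N$, and define $w_{N-1},\dots,w_{t_0}$ in turn by (18). Then $w_{N-1}\ge1$. Since $P_k$ is nondecreasing, downward induction shows that the sequence is nonincreasing. Normalize it so that $w_{t_0}=1$, and pass to a pointwise subsequential limit as $N\to\infty$. By dominated convergence, the limit satisfies (18) for all $k\ge t_0$.

Consider
$$\Phi_k=\sum_{r\ge1}\pi_r\sum_{l=\max\{k,r+1\}}^{k+r-1}w_l.$$
By (18), $\Phi_{k+1}-\Phi_k=\sum_{r\ge1}\pi_rw_{k+r}-P_kw_k=0$. Hence $\Phi_k=\Phi_{t_0}\ge P_{t_0}$. The inner sum has $\min\{r,k-1\}$ terms, each at most $w_k$. Therefore $w_kM(k)\ge P_{t_0}$.

Finally, put $w(t)=w_k$ with $k=\lfloor t\rfloor$. Then $w(t)\ge P_{t_0}/M(t)$, and
$$\int w(t+\tau)F(d\tau)\le\sum_{r\ge0}\pi_rw_{k+r}=\mathsf P(\tau<k)\,w_k\le F(t)w(t).\qquad∎$$

*Proof of Lemma 3.* Since $M$ is nondecreasing, $\sigma(\infty)=\infty$ is equivalent to $\sum_{k\ge1}1/M_k=\infty$. If $M$ is bounded, take $L_k=\sqrt{s_kM_k}$ and let $\mathcal N$ consist of all large $k$. Then $\Delta_k\to0$ and the claims follow.

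Suppose that $M$ is unbounded. Take $L_k=s_k/M_k^4$, and let $\mathcal N$ consist of those $k\ge1$ with $M_k^9\le s_k$ and $\Delta_k\le\sqrt{M_k}$. The required inequalities and limit hold along $\mathcal N$. It remains to show that $1/M_k$ is summable over the excluded indices.

Those with $M_k^9>s_k$ contribute at most $\sum_{k\ge1}s_k^{-1/9}<\infty$. For the others, fix $l\ge1$ and consider the finite interval of indices $k\ge1$ with $2^{l-1}\le M_k<2^l$. On this interval $L_k\ge s_{k-8l}$, so telescoping gives
$$\sum_k\Delta_k\le\sum_k(M_k-M_{k-8l})\le8l\,2^l.$$
Thus at most $c\,l\,2^{l/2}$ of these indices have $\Delta_k>\sqrt{M_k}$. They contribute at most $c\,l\,2^{-l/2}$, which is summable in $l$. ∎

*Proof of Lemma 4.* (a) The projection inequality $Q(v)^T(P_B[v]-P_B[y])\ge0$ gives
$$\|Q(y)\|^2\ge\|Q(v)\|^2+2Q(v)^T(y-v)+\|Q(y)-Q(v)\|^2.$$
The same holds with $x$ in place of $y$. Combine the two inequalities with weights $\beta$ and $1-\beta$.

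(b) The first two claims follow from the subgradient inequality and from the fact that $f_i$ is $C$-Lipschitz on $X$. For the third, translate so that $x^*=0$, and assume that $\|x\|\ge\|y\|$. Put $\vartheta=\theta(x)-\theta(y)\ge0$. Then
$$\vartheta\|y\|\le\|Q(x)\|-\|Q(y)\|\le\|Q(x)-Q(y)\|.$$
Since $Q(x)-Q(y)=\theta(x)(x-y)+\vartheta y$, we also have $\theta(x)\|x-y\|\le2\|Q(x)-Q(y)\|$. The claim follows from
$$h_i(x)-h_i(y)=\theta(x)\big(f_i(x)-f_i(y)\big)+\vartheta\big(f_i(y)-f_i(0)\big).\qquad∎$$

*Proof of Lemma 5.* Let $(\cdot,\cdot)_*$ be the inner product of $\|\cdot\|_*$, and let $\hat g$ be the unitary Fourier transform of $g$ in time. For all real $\lambda$ and $\tau\ge0$,
$$\frac{\sin\lambda\tau}\lambda\ge-\tau\,|1-e^{-\mathrm i\lambda\tau}|.$$
Indeed, the left side is nonnegative when $|\lambda\tau|\le\pi$. Otherwise $1/|\lambda|\le\tau$ and $|\sin\lambda\tau|\le|1-e^{-\mathrm i\lambda\tau}|$. By Plancherel's theorem and the Cauchy–Schwarz inequality,
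$$(g,\mathbf 1_{[0,\tau)}*g)_*=\int\frac{\sin\lambda\tau}\lambda\,\mathsf E\|\hat g(\lambda)\|^2d\lambda\ge-\tau\|g\|_*\|\partial_\tau g\|_*.$$
Integrating against $\mu$ gives
$$\|g\|_*\|g+K*g\|_*\ge(g,g+K*g)_*\ge\|g\|_*^2-\|g\|_*\int\tau\|\partial_\tau g\|_*\,\mu(d\tau).\qquad∎$$
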